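# Distribution-Free Correction for Informative Visiting and Observation in Longitudinal EHR Data: A Dichotomy Between Logistic and Probit Test Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

A biomarker enters an electronic health record only if the patient attends a visit and a clinician orders the test. When unmeasured health drives both decisions, current corrections rely on a parametric latent model. We study when that model can be discarded. We assume that a continuous exposure, independent of the latent variables given covariates, scales the probability of visiting and shifts a patient-level ordering index that is constant across visits. The latent variables, their distribution and their relation to the biomarker are unspecified.

Under a logistic ordering link, we show that the selection bias can be computed exactly from the patients who were tested once or twice. This identifies the average exposure slope among tested patients, with one visit held out. It also gives a closed-form estimator that is root-$n$ consistent under standard nuisance rate conditions. A variant allows all orders after the first test to depend arbitrarily on history, provided that mean trajectories are constant in time or that visits are mixed Poisson with a common baseline and window.

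No other smooth link identifies this slope. The contrast persists for a constant slope with Gaussian errors. With a fixed number $r\ge2$ of visits, the minimax error is $O(n^{-1/2})$ under the logistic link and $\exp\{-\Theta(\log n/\log\log n)\}$ under the probit link. Uniform root-$n$ estimation also fails under the probit link with a lognormal visit frailty.

## 1 Introduction

Laboratory results in electronic health records (EHR) are selected twice. The visiting process determines when a patient is seen, and gives rise to informative presence (IP). The observation process determines whether a test is ordered at a visit, and gives rise to informative observation (IO). An exposure such as neighborhood income can alter both. Patients who have results at different exposure levels then differ in unmeasured health, even when the exposure itself is unconfounded.

For IP alone, the dependence of the biomarker on a visit frailty can be modeled (Liang et al., 2009) or left unspecified (Zhao et al., 2012). Less is known once IO is added. Du et al. (2025) let ordering depend only on measured covariates. Anthopolos et al. (2021) use a parametric Bayesian model. The GIVEHR model of Yang, Shi and Mukherjee (2026), which is our starting point, connects a lognormal frailty, a probit ordering model and a linear mixed model through one Gaussian variable. Its correction is calculated from that specification. Its authors also leave open how to handle history-dependent ordering at the scale of a biobank.

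This raises a basic question: can the record itself supply the correction, with no model for the latent variables? Yang et al. report that tested patients have a median of 35 to 65 visits but only 1 to 3 results, depending on the biomarker. Many patients were therefore close to having no result at all. We show that, under a logistic link, these patients represent exactly the people whom a small change in exposure moves into or out of the tested population.

We make three contributions. First, we derive an exact decomposition of the observed exposure slope into an average of patient-level slopes, an IP bias and an IO bias. Both biases are identified, and the corrected slope has a root-$n$ estimator (Theorems 4.1 and 4.2). This needs a continuous exposure and a patient-level ordering propensity. It needs no instrument, outcome model or Poisson assumption.

Second, we extend the estimator to unrestricted history dependence after the first test, under either of two conditions on time (Theorem 4.3). The feedback is not modeled, and no random effect is integrated out.

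Third, we show that the link is decisive. The logistic is the only smooth link that identifies our target (Theorem 4.4). Under the probit link and a fixed number of visits, even a constant slope cannot be estimated at any polynomial rate (Theorem 4.5).

Sections 2 and 3 give the model and the estimator, and Section 4 states the theorems. Section 5 reviews earlier work, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Model Specification

We observe $n$ independent and identically distributed patients. Each has baseline covariates $W$ and a scalar exposure $X$ in a compact interval $I$. A latent variable $U$, with values in an arbitrary space, describes the patient. We include $W$ in $U$, so the covariates may affect every component in any way.

For the visiting process, $U$ determines a finite set of potential visit times $t_1,\dots,t_N$ and a number $\pi>0$. Each potential visit takes place with probability

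$$\pi e^{\gamma X}\le 1. \tag{1}$$

Potential visits may cluster, follow the course of disease or stop informatively. A Poisson process with intensity $\eta e^{\gamma X}\,d\Lambda_0(t)$ and any frailty $\eta$ is a special case, since it is a thinning of the process with the largest rate over $I$.

For the observation process, $U$ determines a real intercept $q$. At each visit a test is ordered with probability

$$\omega=F(q+\alpha X), \tag{2}$$

where $F$ is a distribution function. The logistic link is $F(v)=1/(1+e^{-v})$, and the probit link is $F=\Phi$.

For the longitudinal process, a result obtained at time $t$ has mean

$$g(X,U,t), \tag{3}$$

where $g$ is unknown. Put $\bar g(x,U)=N^{-1}\sum_j g(x,U,t_j)$. Throughout, $0/0=0$.

The record gives the number of visits $M$, the number of tests $K$ and the average result $\bar Y$. Define

$$S=\mathbb 1(K\ge1)-\mathbb 1(K=1)/M .$$

This is the probability that the patient still has a result after one randomly chosen visit is deleted.

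Let $E_x$ denote expectation when $U$ has its population law and $X$ is set to $x$. Fix a continuously differentiable weight $h\ge0$, not identically zero, that vanishes at the endpoints of $I$. Our targets are

$$\bar\beta(x)=\frac{E_x\{S\,\partial_x\bar g(x,U)\}}{E_x S},\qquad \bar\beta=\frac{\int h(x)E_x\{S\,\partial_x\bar g(x,U)\}\,dx}{\int h(x)E_xS\,dx}. \tag{4}$$

Both are averages of patient-level slopes with nonnegative weights. If $g(x,U,t)=\beta x+g_0(U,t)$, both equal $\beta$. This covers a linear mixed model with an unspecified time trend and no random slope on the exposure.

### 2.2 Assumptions

**Assumption 2.1 (Exposure).** $U$ and $X$ are independent given $W$. The conditional density of $X$ satisfies $f(x\mid w)\ge f_0>0$ on $I$.

**Assumption 2.2 (Conditional independence).** Given $(U,X)$, the attendance decisions (1) and the ordering decisions (2) are mutually independent. Given $(U,X)$ and all these decisions, each result has mean (3).

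**Assumption 2.3 (Regularity).** We have $\operatorname{pr}(N\ge2)>0$. The function $g$ is continuously differentiable in $x$, with $|g|+|\partial_xg|\le G(U)$ and $E(N+G)<\infty$. The statistics averaged in Section 3 have finite variance.

These assumptions leave the joint law of the potential visits, $\pi$, $q$ and the trajectory otherwise free. Both stages may therefore be missing not at random, and they need not share a single factor.

## 3 Three-Stage Estimation

### 3.1 Overview

In this section $F$ is logistic. For a statistic $Z$ of the record, let $m_Z(x,w)=E(Z\mid X=x,W=w)$ and $\mu_Z(x)=E\,m_Z(x,W)$. Assumption 2.1 gives $\mu_Z(x)=E_xZ$. Define

$$L(Z)=\int h\,\mu_Z,\qquad D(Z)=-\int h'\mu_Z .$$

Thus $L(Z)$ is an average level and $D(Z)$ is an average derivative. We use two further statistics, one for each stage of selection:

$$V=\mathbb 1(K=1,\,M\ge2)+\frac{2\,\mathbb 1(K=2)}{M-1},\qquad O=\mathbb 1(K=1)\frac{M-1}{M}.$$

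### 3.2 Stage 1: Visiting Process

The mean number of visits is proportional to $e^{\gamma x}$, so

$$\gamma=D(M)/L(M). \tag{5}$$

### 3.3 Stage 2: Observation Process

The central identity (Lemma S1) holds for every value of the latent variable:

$$\partial_xE_x(S\mid U)=E_x(\gamma V+\alpha O\mid U). \tag{6}$$

Averaging it over $U$ and $x$ gives

$$\alpha=\{D(S)-\gamma L(V)\}/L(O). \tag{7}$$

### 3.4 Stage 3: Longitudinal Outcome Model

Because (6) holds patient by patient, it can be multiplied by the unknown $\bar g(x,U)$ before averaging. The result is

$$\bar\beta=\frac{D(S\bar Y)-\gamma L(V\bar Y)-\alpha L(O\bar Y)}{L(S)}. \tag{8}$$

**Algorithm 1.**

1. Split the patients into two halves. On each half, fit $\hat f$ and the regressions $\hat m_Z$ for the statistics in (5), (7) and (8).
2. Estimate $L(Z)$, with $h_*=h$, and $D(Z)$, with $h_*=-h'$, by the sample average of
$$\int h_*(x)\hat m_Z(x,W_i)\,dx+\frac{h_*(X_i)}{\hat f(X_i\mid W_i)}\{Z_i-\hat m_Z(X_i,W_i)\}. \tag{9}$$
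The fits for patient $i$ come from the other half.
3. Substitute in (5), (7) and (8) to obtain $\hat\gamma$, $\hat\alpha$ and $\hat\beta$.

Apart from fitting and evaluating the patient-level regressions, the algorithm makes one pass through the visits.

### 3.5 History-Dependent Ordering

We now let the ordering rule change arbitrarily once a patient has been tested. Let $J$ be the index of the first tested visit, with $J=\infty$ if there is none. Let $T$ be its time and $Y^*$ its result, with $Y^*=0$ if $J=\infty$. The following replaces Assumption 2.2.

**Assumption 3.1 (Unrestricted feedback after the first test).** Given $(U,X)$, the attendance decisions are independent. Given also all visit times, $\operatorname{pr}(J=j)=\omega(1-\omega)^{j-1}$ for $j\le M$. Given $(U,X)$, the visit times and $J<\infty$, the result $Y^*$ has mean $g(X,U,T)$.

Later orders may depend on $U$, on earlier orders and on earlier results. Testing may also change later results, but it may not change the visits. Define

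$$S^*=\mathbb 1(J\le M-1),\qquad V^*=M\,\mathbb 1(J=M-1),\qquad O^*=(M-1)\mathbb 1(J=M).$$

When trajectories vary in time, the exposure also acts by moving $T$. To remove this effect we use a Poisson baseline $\Lambda_0$, normalized to be a distribution function. Put $u=\Lambda_0(T)$, $a=J-1$ and $\ell=M-J$, and define

$$S^\dagger=u(1-u)\mathbb 1(\ell\ge1),\qquad V^\dagger=MS^\dagger-u\ell\,\mathbb 1(\ell\ge2),\qquad O^\dagger=\frac{(1-u)^2a^2}{\ell+1}-aS^\dagger .$$

All three are zero for untested patients. We estimate $\Lambda_0$ on the other half of the sample, by averaging the empirical distribution functions of the visit times of patients with $M\ge1$.

## 4 Identification and Asymptotic Properties

Write $\bar y_Z=\mu_{Z\bar Y}/\mu_Z$ for the $Z$-weighted mean result at exposure level $x$.

**Theorem 4.1 (Identification).** Under Assumptions 2.1–2.3 and the logistic link, (5), (7) and (8) hold with positive denominators. For every $x$ in the interior of $I$,

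$$\bar y_S'(x)=\bar\beta(x)+\underbrace{\gamma\,\frac{\mu_V}{\mu_S}(\bar y_V-\bar y_S)}_{\text{IP bias}}+\underbrace{\alpha\,\frac{\mu_O}{\mu_S}(\bar y_O-\bar y_S)}_{\text{IO bias}}. \tag{10}$$

When patients have many visits, $S$ is close to $\mathbb 1(K\ge1)$, and both $V$ and $O$ are close to $\mathbb 1(K=1)$. The total bias can then be read, approximately, as

$$\{\text{slope of }\log\operatorname{pr}(\text{tested})\}\times\{\text{mean of those tested once}-\text{mean of all tested}\}.$$

In that regime the two biases have opposite signs when $\alpha\gamma<0$. This is one way in which correcting only for IP can increase bias, a phenomenon that Yang et al. (2026) found by simulation.

For estimation we impose two conditions, with norms taken in $L^2$ of the law of $(X,W)$.

- **(C1)** $\hat f\ge f_0/2$ and $\|\hat f-f\|=o_p(1)$.
- **(C2)** For each statistic $Z$ used, $\|\hat m_Z-m_Z\|=o_p(1)$ and $\|\hat f-f\|\,\|\hat m_Z-m_Z\|=o_p(n^{-1/2})$.

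For example, suppose that $W$ takes finitely many values and that $f$ and the $m_Z$ are Lipschitz in $x$. Histogram estimators with $n^{1/3}$ bins, with $\hat f$ truncated below, then have errors $O_p(n^{-1/3})$ and take linear time.

**Theorem 4.2 (Asymptotic normality).** Under the conditions of Theorem 4.1 and (C1)–(C2), $\sqrt n(\hat\beta-\bar\beta)\to\mathcal N(0,\sigma^2)$ in distribution. The delta method, applied to the sample covariance of the terms (9), estimates $\sigma^2$ consistently.

**Theorem 4.3 (History-dependent ordering).** Let the link be logistic, and let Assumptions 2.1, 2.3 and 3.1 hold. Then (5) and (7) hold with $(S^*,V^*,O^*)$ in place of $(S,V,O)$.

(a) If $g$ does not depend on $t$, Theorems 4.1 and 4.2 hold with $(S^*,V^*,O^*,Y^*)$ in place of $(S,V,O,\bar Y)$. The target is unchanged.

(b) Let $g$ depend on $t$. In place of (1), suppose that given $(U,X)$ the visits are Poisson with intensity $\eta(U)e^{\gamma X}d\Lambda_0(t)$ on a common window. Assume that $\eta>0$, that $E\{(1+\eta)G\}<\infty$, and that $\Lambda_0$ is continuous and strictly increasing. Then (8), with $(S^\dagger,V^\dagger,O^\dagger,Y^*)$, identifies

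$$\bar\beta^\dagger=\frac{\int h(x)E_x\{S^\dagger\,\partial_xg(x,U,T)\}\,dx}{\int h(x)E_xS^\dagger\,dx}.$$

If also $E\{M^4(1+Y^{*2})\}<\infty$ and (C1)–(C2) hold, the estimator that uses $\hat\Lambda_0$ is root-$n$ consistent and asymptotically normal for $\bar\beta^\dagger$.

The weights in $\bar\beta^\dagger$ are nonnegative, so it also equals $\beta$ when the slope is constant.

The next theorem explains the choice of link, the choice of target and the need for a continuous exposure.

**Theorem 4.4 (Necessity).** Let $F$ be a known, continuously differentiable distribution function with $0<F<1$. Consider the model of Assumptions 2.1–2.3 with $\alpha\ne0$.

(a) The target $\bar\beta$ is identified throughout the model if and only if $F$ is logistic up to location and scale.

(b) The whole-population slope $\int h(x)E\{\partial_x\bar g(x,U)\}\,dx$ is not identified throughout the model for any $F$.

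(c) If the exposure is binary instead of continuous, a constant slope $\beta$ is not identified throughout the model under the logistic link.

Part (a) allows slopes to vary between patients. One might hope that the link matters less in an ordinary random-intercept model. Consider therefore

$$Y_j=\beta X+b+\varepsilon_j, \tag{11}$$

where the errors are independent $\mathcal N(0,1)$ variables, independent of everything else. There are no covariates, $X$ is uniform on $I$, and $\alpha\neq0$ is known. The latent variables, including $(q,b)$, are independent of $X$.

Let $\mathcal P_r(F)$ be the set of such laws in which every patient has exactly $r$ visits, $q\sim\mathcal N(0,1)$, $|\beta|\le1$ and $E(b^2\mid q)\le2$. The only nuisance parameter is the conditional law of $b$ given $q$. Put

$$\mathcal R_n(F)=\inf_{\tilde\beta}\ \sup_{P\in\mathcal P_r(F)}E_P|\tilde\beta-\beta| .$$

**Theorem 4.5 (Logistic versus probit).**

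(a) Fix $r\ge2$. There are constants $c,C>0$, depending only on $(r,\alpha,I)$, such that for all large $n$,

$$\mathcal R_n(\text{logistic})\le\frac C{\sqrt n},\qquad \exp\Big(-\frac{C\log n}{\log\log n}\Big)\le\mathcal R_n(\Phi)\le\exp\Big(-\frac{c\log n}{\log\log n}\Big).$$

(b) Keep (11) and the probit link. Let visits be Poisson with intensity $\eta e^{\gamma X}d\Lambda_0$, where $(\log\eta,q)$ is nondegenerate bivariate normal. Let this law, $\gamma$ and $\Lambda_0$ be known. Write $P_{\beta,\zeta}$ for the law of a record when $b\mid\eta,q\sim\mathcal N\{\zeta(\eta,q),1\}$. There are $\beta_n$ and $\zeta_n$ such that

$$\sqrt n\,\beta_n\to\infty,\qquad\sup|\zeta_n|\to0,\qquad \big\|P_{\beta_n,\zeta_n}^{\otimes n}-P_{0,0}^{\otimes n}\big\|_{\rm TV}\to0 .$$

Hence no estimator is uniformly root-$n$ consistent over any neighborhood of $(\beta,\zeta)=(0,0)$ in the supremum norm.

The law $P_{0,0}$ belongs to GIVEHR. Part (b) retains that model's visiting and observation processes and its Gaussian errors, and frees only the regression of $b$ on the latent variables. Uniform root-$n$ inference there depends on restricting that regression.

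## 5 Existing Methods

### 5.1 Informative Visiting and Observation

Lin and Ying (2001), Liang et al. (2009) and Zhao et al. (2012) use the fact that covariates multiply the rate of measurement. Under (2), this factorization fails, because $F(q+\alpha x)/F(q)$ depends on the latent $q$. Du et al. (2025) recover it by omitting $q$. Yang et al. (2026) keep $q$ and integrate it out under normality. Identity (6) does neither. Other recent approaches use a self-censoring model (Díaz, 2026) or sensitivity parameters (Gao et al., 2026).

### 5.2 Mixture Methods

Using units seen once to learn about units never seen goes back to Good (1953). Greenshtein and Ritov (2021, 2026) apply nonparametric mixtures to nonresponse. They obtain consistency for a population mean under Poisson sampling and note that convergence can be arbitrarily slow. Ali (2026) finds an exponent of order $\log n/\log\log n$ for a latent proportion in a bivariate Poisson mixture. Our target avoids extrapolation to untested patients. Our lower bound uses two-point testing together with complex analysis, a general strategy developed by Polyanskiy and Wu (2019), among others.

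### 5.3 Sample Selection and Panel Models

Distribution-free selection corrections typically need an excluded variable (Ahn and Powell, 1993) or regressors that vary within a unit (Kyriazidou, 1997). Without an exclusion, Honoré and Hu (2020) obtain bounds. Behaghel et al. (2015) use the number of contact attempts to locate marginal respondents under monotone response.

The closest precedent for (10) is Altonji et al. (2012). They correct an average derivative for entry into an uncensored sample, where the outcome of those entering is known to equal the censoring point. Here that outcome is unknown, and (6) recovers its mean.

Chamberlain (2010) showed that the logistic link is special for estimating the coefficients of a two-period binary panel model. Theorems 4.4 and 4.5 are in that spirit, but concern a separate outcome that the binary decisions select. Davezies et al. (2021) use the fact that differentiating a logistic probability raises a polynomial degree by one. Our held-out visit supplies that extra degree. The orthogonality argument for Theorem 4.5(b) follows the viewpoint of Bonhomme (2012), and (9) is a standard cross-fitted doubly robust score (Chernozhukov et al., 2018).

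## 6 Discussion

Under logistic ordering, the record contains an exact correction for both IP and IO, whatever the latent distribution. The probit link is convenient when the latent variables are jointly Gaussian, but it does not support the same inference once their relation to the biomarker is unspecified.

The results have limits. The ordering propensity is constant across a patient's visits, at least until the first test. This excludes time-varying ordering covariates and visit-specific symptoms that predict the result. The coefficients $\alpha$ and $\gamma$ are shared by all patients, and the exposure affects visiting only through (1).

The constants in Theorem 4.5(a) depend on $r$, so the theorem does not quantify the practical gap between the links when visits are numerous. Under a lognormal frailty, we rule out a uniform root-$n$ rate for the probit link but do not determine the best rate. We make no efficiency claim for Algorithm 1 and have not evaluated it numerically.

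# Supplementary Material

## S1 Notation

Write $s,v,o$ for the conditional means of $S,V,O$ given $U$ and $X=x$. Let $\phi$ be the standard normal density. In Lemmas S2 and S3 and the proof of Theorem 4.5(a), $C$ may change from line to line. It never depends on $n$ or on the degree $d$.

We use Bernstein's growth inequality: a polynomial of degree $d$ bounded by one on $[-1,1]$ is bounded by $(2|w|+1)^d$ at every complex $w$. We also use

$$|\Phi(z)|\le e^{(\operatorname{Im}z)^2/2}\,\Phi(\operatorname{Re}z), \tag{S1}$$

which follows by integrating $\phi$ along the horizontal ray that ends at $z$.

## S2 Preliminary Lemmas

**Lemma S1 (Selection derivative).** Under Assumption 2.2 and the logistic link, $\partial_xs=\gamma v+\alpha o$.

*Proof.* Condition on $U$ and $X=x$. Given $M=m$, the count $K$ is binomial with parameters $(m,\omega)$. For $m\le1$, all of $S,V,O$ vanish, and we put $s_m=0$. For $m\ge2$,

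$$\begin{aligned}
s_m:=E(S\mid m)&=1-(1-\omega)^m-\omega(1-\omega)^{m-1}=1-(1-\omega)^{m-1},\\
E(V\mid m)&=m\omega(1-\omega)^{m-1}+m\omega^2(1-\omega)^{m-2}=m\omega(1-\omega)^{m-2},\\
E(O\mid m)&=(m-1)\omega(1-\omega)^{m-1}.
\end{aligned} \tag{S2}$$

Hence, for all $m\ge1$,

$$E(V\mid m)=m(s_m-s_{m-1}),\qquad E(O\mid m)=\omega(1-\omega)\,\partial_\omega s_m .$$

Now $M$ is binomial with parameters $(N,p)$, where $p=\pi e^{\gamma x}$. The case $N=0$ is trivial. Otherwise let $M'$ be binomial with parameters $(N-1,p)$. Then

$$p\,\partial_pE s_M=Np\,E(s_{M'+1}-s_{M'})=E\{M(s_M-s_{M-1})\}=v .$$

The result follows from the chain rule, since $\partial_xp=\gamma p$ and $\partial_x\omega=\alpha\omega(1-\omega)$. ∎

The logistic link satisfies a linear relation between its powers and its derivative. The next lemma shows, quantitatively, that the probit link satisfies no such relation of any order. For a real polynomial $P(z)=\sum_{i\le d}c_iz^i$, put $\|P\|=\max_i|c_i|d^{i/2}$.

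**Lemma S2 (Stable independence of probit powers).** Fix $r$. For all large $d$ and all real polynomials $P_1,\dots,P_r$ of degree at most $d$, the function $A=\sum_{k=1}^rP_k(\partial)\Phi^k$ satisfies

$$B:=\max_k\|P_k\|\le e^{Cd}\int|A|\phi .$$

*Proof.*

**Step 1: Pointwise bound.** Apply Cauchy's estimate on a circle of radius $\sqrt d$, and use (S1) and $i!\le d^i$. For $i\le d$ and $1\le k\le r$,

$$|\partial^i\Phi^k(q)|\le d^{i/2}e^{rd/2}\Phi(q+\sqrt d).$$

Therefore, for large $d$,

$$|A(q)|\le e^{rd}B\,\Phi(q+\sqrt d). \tag{S3}$$

**Step 2: Laplace transform.** For $z>0$, integration by parts gives

$$\mathcal L(z):=\int e^{-zq}A(q)\,dq=\sum_kP_k(z)H_k(z),\qquad H_k(z)=\int e^{-zq}\Phi(q)^k\,dq .$$

The boundary terms vanish by Step 1.

We have $\log H_k(z)\sim z^2/(2k)$ as $z\to\infty$. The upper bound uses $\Phi(q)\le e^{-q^2/2}$ for $q\le0$. The lower bound follows by integrating over a unit interval at $-z/k$. Put $c=1/(4r^2)$. For large $z$, it follows that

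$$H_k\ge1,\qquad H_l/H_k\le e^{z^2}\ \ (l<k),\qquad H_l/H_k\le e^{-cz^2}\ \ (l>k).$$

**Step 3: Separation of the powers.** Let $\tau\ge1$. On $[\tau\sqrt d,2\tau\sqrt d]$, every polynomial of degree at most $d$ satisfies

$$11^{-d}\|P\|\le\max|P|\le(4\tau)^d\|P\| .$$

The upper bound is the triangle inequality. For the lower bound, apply Bernstein's inequality to $y\mapsto P(\tau\sqrt d\,y)$ on $[1,2]$. It bounds this polynomial on the unit disc by $11^d\max|P|$, and Cauchy's estimate then bounds its coefficients.

Let $\tau_1,\dots,\tau_r\ge1$ be constants, to be chosen. Let $z_k$ maximize $|P_k|$ on $[\tau_k\sqrt d,2\tau_k\sqrt d]$, and put $\mathcal L_*=\max_k|\mathcal L(z_k)|$. Isolating the $k$th term of $\mathcal L(z_k)$ gives

$$\|P_k\|\le11^d\mathcal L_*+(44\tau_k)^d\Big\{e^{4\tau_k^2d}\sum_{l<k}\|P_l\|+re^{-c\tau_k^2d}B\Big\}.$$

If each $\tau_k$ exceeds a constant depending on $r$, this implies

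$$\sum_{l\le k}\|P_l\|\le11^d\mathcal L_*+e^{-c\tau_k^2d/2}B+e^{6\tau_k^2d}\sum_{l<k}\|P_l\| .$$

Choose $\tau_r,\tau_{r-1},\dots,\tau_1$, in that order, so that also $c\tau_k^2/2\ge1+6\sum_{l>k}\tau_l^2$. Iterating the last inequality gives $B\le e^{C_1d}\mathcal L_*+re^{-d}B$ for a constant $C_1$. Hence, for large $d$,

$$B\le2e^{C_1d}\mathcal L_*. \tag{S4}$$

**Step 4: Return to the Gaussian norm.** Let $\tau=\max(32\max_k\tau_k,\ C_1+r+2)$. For $|q|>\tau\sqrt d$,

$$e^{-z_kq}\Phi(q+\sqrt d)\le e^{-\sqrt d|q|}.$$

For positive $q$ this follows from $z_k\ge\sqrt d$. For negative $q$, use $\Phi(q+\sqrt d)\le e^{-q^2/8}$ and $z_k|q|\le q^2/16$.

On $|q|\le\tau\sqrt d$ we have $e^{-z_kq}\le e^{Cd}\phi(q)$. By (S3),

$$\mathcal L_*\le e^{Cd}\int|A|\phi+2e^{(r-\tau)d}B .$$

After substitution in (S4), the coefficient of $B$ on the right is at most $4e^{-2d}$. Moving that term to the left proves the lemma. ∎

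Let $t=(t_1,\dots,t_r)$ be holomorphic near the closed disc $|x|\le\sqrt d$ and real on the real axis. Write $\|t\|_d$ for the largest value of any $|t_k|$ on that disc.

**Lemma S3 (Simultaneous interpolation).**

(a) For large $d$ there is a linear map $t\mapsto\psi_t$, depending only on the Taylor coefficients of $t$ at zero up to order $d$, such that $\sup_q|\psi_t(q)|\le e^{Cd}\|t\|_d$ and

$$\Big|\int\psi_t(q)\Phi(x+q)^k\phi(q)\,dq-t_k(x)\Big|\le\Big(\frac{C|x|}{\sqrt d}\Big)^d\|t\|_d\qquad(|x|\le\sqrt d,\ 1\le k\le r).$$

(b) Let $a_1,\dots,a_r$ be integrable and compactly supported. If $\sum_k\int a_k(x)\Phi(x+q)^k\,dx=0$ for almost every $q$, then all $a_k$ vanish almost everywhere.

*Proof.* By Lemma S2, the coefficient of $\partial^i\Phi^k$ is a well-defined linear functional on the span of these functions in $L^1(\phi)$. Its norm is at most $e^{Cd}d^{-i/2}$. By the Hahn–Banach theorem, it is represented by a function $\psi_{k,i}$ whose supremum obeys the same bound. Put

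$$\psi_t=\sum_{k\le r}\sum_{i\le d}t_k^{(i)}(0)\,\psi_{k,i}.$$

Cauchy's estimate gives $|t_k^{(i)}(0)|\le d^{i/2}\|t\|_d$, which proves the first bound.

The difference in (a) is holomorphic in $x$, and its derivatives of orders $0,\dots,d$ vanish at zero. By (S1), it is bounded by $e^{Cd}\|t\|_d$ on the disc. Schwarz's lemma gives the second bound.

For (b), fix $k$ and $i$, and take $t_l(x)=\mathbb 1(l=k)x^i$. Integrate the assumed relation against $\psi_t\phi$. Part (a) gives $\int a_k(x)x^i\,dx=O\{d^{i/2}(C/\sqrt d)^d\}$, which tends to zero. All moments of $a_k$ vanish, so $a_k=0$. ∎

## S3 Proofs of Main Theorems

### S3.1 Proof of Theorem 4.1

Given $(U,X,M,K)$, the tested visits form a uniformly random $K$-subset of the potential visits. Thus $\bar Y$ has conditional mean $\bar g(X,U)$ when $K\ge1$. Since $S,V,O$ are functions of $(M,K)$ that vanish at $K=0$,

$$\mu_{S\bar Y}=E(s\bar g),\qquad\mu_{V\bar Y}=E(v\bar g),\qquad\mu_{O\bar Y}=E(o\bar g).$$

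We have $0\le s,o\le1$ and $0\le v\le2$. Lemma S1 therefore gives $|\partial_x(s\bar g)|\le(1+2|\gamma|+|\alpha|)G$, and we may differentiate under the expectation:

$$\mu_{S\bar Y}'=E(s\,\partial_x\bar g)+\gamma\mu_{V\bar Y}+\alpha\mu_{O\bar Y},\qquad\mu_S'=\gamma\mu_V+\alpha\mu_O,\qquad\mu_M'=\gamma\mu_M .$$

Multiplying by $h$ and integrating by parts gives (8), (7) and (5). The quotient rule gives (10). The denominators are positive because $s,v,o>0$ whenever $N\ge2$. ∎

### S3.2 Proof of Theorem 4.2

Fix $Z$ and $h_*$, and condition on the half used for fitting. At the true $(m_Z,f)$, the term (9) has mean $\int h_*\mu_Z$ and finite variance. Using the fitted functions changes its mean by

$$E\big[h_*(X)(m_Z-\hat m_Z)(1/\hat f-1/f)\big]=o_p(n^{-1/2}),$$

by the Cauchy–Schwarz inequality, (C1) and (C2).

The change in (9) also tends to zero in $L^2$. The parts that contain $\hat m_Z-m_Z$ are $O(\|\hat m_Z-m_Z\|)$. The remaining part is $h_*(Z-m_Z)(1/\hat f-1/f)$. This is a fixed square-integrable variable times a bounded factor that tends to zero in probability.

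By Chebyshev's inequality on each half, every estimated $L(Z)$ and $D(Z)$ equals the average of the true terms (9), up to $o_p(n^{-1/2})$. The map defined by (5), (7) and (8) is smooth at the truth. The central limit theorem and the delta method give the limit law. The $L^2$ convergence also makes the sample covariance consistent. ∎

### S3.3 Proof of Theorem 4.3

Under Assumption 3.1, the means of $S^*,V^*,O^*$ given $(U,X,M=m)$ are exactly those in (S2), and they vanish for $m\le1$. Lemma S1 therefore applies to them, which gives (5) and (7). This includes the Poisson model, since that model is a special case of (1) after enlarging $U$.

If $g$ is free of $t$, then $Y^*$ has conditional mean $\bar g(X,U)$. The two preceding proofs then apply unchanged, which proves (a). We turn to (b).

**Step 1: The law of the first test.** Put $\lambda=\eta e^{\gamma x}$. Given $U$, the sub-density of a first test at clock time $u$, with $a$ earlier and $\ell$ later visits, is

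$$p_{a,\ell}(u)=e^{-\lambda}\lambda^{a+\ell+1}\,\omega(1-\omega)^a\,\frac{u^a(1-u)^\ell}{a!\,\ell!}.$$

Differentiation gives

$$\partial_xp_{a,\ell}=\gamma(a+\ell+1-\lambda)p_{a,\ell}+\alpha\{(a+1)(1-\omega)-a\}p_{a,\ell}. \tag{S5}$$

**Step 2: Removal of the latent factors.** Direct substitution shows that, for $\ell\ge1$,

$$\lambda(1-u)p_{a,\ell}=(\ell+1)p_{a,\ell+1},\qquad u(1-\omega)p_{a,\ell}=\frac{(a+1)(1-u)}{\ell}\,p_{a+1,\ell-1}.$$

Multiply (S5) by $S^\dagger=u(1-u)\mathbb 1(\ell\ge1)$, apply these identities and shift the indices. For each $u$,

$$\sum_{a,\ell}S^\dagger\,\partial_xp_{a,\ell}(u)=\sum_{a,\ell}(\gamma V^\dagger+\alpha O^\dagger)\,p_{a,\ell}(u).$$

The absolute values of the terms, summed and integrated over $u$, are at most a constant times $1+\eta$, uniformly in $x$. Multiply by $h(x)g\{x,U,\Lambda_0^{-1}(u)\}$ and integrate over $u$, $U$ and $x$. Fubini's theorem applies because $E\{(1+\eta)G\}<\infty$. Integration by parts in $x$ yields

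$$D(S^\dagger Y^*)=\int h\,E_x\{S^\dagger\partial_xg(x,U,T)\}\,dx+\gamma L(V^\dagger Y^*)+\alpha L(O^\dagger Y^*).$$

Since $L(S^\dagger)>0$, this identifies $\bar\beta^\dagger$.

**Step 3: Estimation of the clock.** Given $M$, the unordered visit times are independent with law $\Lambda_0$. Hence $\hat\Lambda_0$ is the conditional mean of an empirical distribution function formed from one random visit per patient. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give $\sup|\hat\Lambda_0-\Lambda_0|=O_p(n^{-1/2})$.

Each Stage 3 statistic $Z$ is a polynomial of degree at most two in $u$, with coefficients $O\{M^2(1+|Y^*|)\}$. Condition on the fitting half, and consider the change in the other half's average of (9) caused by using $\hat\Lambda_0$. Its variance is $O_p(n^{-2})$. By Taylor expansion and (C1), its mean is

$$\int(\hat\Lambda_0-\Lambda_0)\,d\nu+o_p(n^{-1/2}),\qquad\nu(dt)=E\big[\{h_*(X)/f(X\mid W)\}\,\partial_uZ;\ T\in dt\big].$$

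Let $\Lambda_i$ be the empirical distribution function of patient $i$'s visits. The last integral is the average of the bounded, centered variables $\int(\Lambda_i-\Lambda_0)\,d\nu$ over fitting patients with $M_i\ge1$. Combining the halves, the influence function in Section S3.2 gains the term

$$\frac{\mathbb 1(M_i\ge1)}{\operatorname{pr}(M\ge1)}\int(\Lambda_i-\Lambda_0)\,d\nu .$$

The central limit theorem and the delta method complete the proof. ∎

### S3.4 Proof of Theorem 4.4

Sufficiency in (a) is Theorem 4.1, because location and scale can be absorbed in $(q,\alpha)$.

For the negative statements, take no covariates, $N=2$, $\pi=1$, $\gamma=0$ and $U=q\sim\mathcal N(0,1)$. Let the results at both visits equal one variable $Y\in\{-1,1\}$. Given $(X,q)$, let $Y$ be independent of the orders and have mean $g(X,q)$. The observed law depends on $g$ only through

$$\int g(x,q)F(q+\alpha x)^k\phi(q)\,dq,\qquad k=1,2. \tag{S6}$$

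It suffices to find a $g$ for which (S6) vanishes and the target does not, since such a $g$ cannot be distinguished from $g=0$. We use the fact that a smooth, compactly supported function $\chi$ can be given any prescribed integrals against finitely many linearly independent continuous functions. Below, $\epsilon>0$ is small enough that $|g|\le1$.

(a) Suppose that $F'=c_1F+c_2F^2$. Since $F\to1$ at $+\infty$, we must have $c_2=-c_1$. Then $F$ solves the logistic equation and is logistic up to location and scale.

For any other $F$, the functions $F,F^2,F'$ are therefore linearly independent. Choose $\chi$ with $\int\chi F=\int\chi F^2=0$ and $\int\chi F'=1$. Put $g(x,q)=\epsilon\chi(q+\alpha x)/\phi(q)$. Then (S6) vanishes. Here $s=F(q+\alpha x)$, so

$$E(s\,\partial_xg)=\epsilon\alpha\int\chi'F=-\epsilon\alpha\ne0 .$$

(b) The functions $1,F,F^2$ are linearly independent. Choose $\chi$ with $\int\chi=1$ and $\int\chi F=\int\chi F^2=0$. Put $g(x,q)=\epsilon x\chi(q+\alpha x)/\phi(q)$. Then (S6) vanishes, while $Eg(x,q)=\epsilon x$.

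(c) Let $X\in\{0,1\}$. As rational functions of $e^q$, the functions $F(q)^k$ and $F(q+\alpha)^k$ have poles of order $k$ at two distinct points. The four functions with $k=1,2$ are thus linearly independent. We can therefore choose $\chi$ so that $g(x,q)=\epsilon\{x+\chi(q)/\phi(q)\}$ makes (S6) vanish at $x=0$ and $x=1$. This $g$ has constant slope $\epsilon$. ∎

### S3.5 Proof of Theorem 4.5

Rescale $X$ so that $\alpha=1$. This changes $I$, $\gamma$ and the bound on $\beta$ only by constants.

**Step 1: Logistic upper bound.** In $\mathcal P_r(F)$ we have $\gamma=0$, and $L(S)>0$ is known. By (8), the estimator

$$\frac{|I|}{nL(S)}\sum_i\{-h'(X_i)S_i-h(X_i)O_i\}\bar Y_i$$

is unbiased for $\beta$. Its variance is at most $C/n$ throughout the class.

**Step 2: Probit lower bound.** Let $\rho(b)=\frac12\operatorname{sech}(\pi b/2)$, a density with second moment one. The addition formula for $\cosh$ gives $|\rho(b+z)-\rho(b)|\le C|z|\rho(b)$ for complex $|z|\le1/4$. Under $P_0$, let $\beta=0$, and let $b\sim\rho$ be independent of $q$.

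Put $w_k(x)=\int\Phi(x+q)^k\phi(q)\,dq$. For $\Delta>0$ define

$$t_k^b(x)=\{\rho(b+\Delta x)-\rho(b)\}\,w_k(x),\qquad k=1,\dots,r.$$

Take $\Delta=e^{-C_2d}$. By (S1), $\|t^b\|_d\le C\Delta\sqrt d\,e^{rd/2}\rho(b)$. If $C_2$ is large, Lemma S3 gives $\sup|\psi_{t^b}|\le\rho(b)/2$, and also $\|t^b\|_d\le\rho(b)$.

For real $x$ we have $\int t_k^b(x)\,db=0$. Every Taylor coefficient of $t^b$ therefore integrates to zero in $b$, and so does $\psi_{t^b}(q)$. Hence

$$p(b\mid q)=\rho(b)+\psi_{t^b}(q)$$

is a conditional density, and it is bounded by $3\rho/2$. Under $P_1$, use this density and set $\beta=\Delta$. Both laws belong to $\mathcal P_r(\Phi)$.

Apply Lemma S3 at $b=y-\Delta x$. For $x\in I$ and $1\le k\le r$,

$$\Big|\int p(y-\Delta x\mid q)\Phi(x+q)^k\phi(q)\,dq-\rho(y)w_k(x)\Big|\le\Big(\frac C{\sqrt d}\Big)^d\rho(y-\Delta x). \tag{S7}$$

Reveal $X$, the pattern of orders and, when $K\ge1$, the value $y=\beta X+b$. The actual record is obtained from these by adding independent noise. The pattern with no test has the same probability under both laws. Given $q$, the probability of any other pattern is a fixed linear combination of $\Phi(x+q),\dots,\Phi(x+q)^r$. Integrating (S7) over $y$ therefore gives

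$$\|P_0-P_1\|_{\rm TV}\le(C/\sqrt d)^d .$$

Take $d=\lceil3\log n/\log\log n\rceil$. The right side is then $n^{-3/2+o(1)}$, so the distance between the $n$-sample laws tends to zero. The two-point bound gives $\mathcal R_n(\Phi)\ge\Delta/4$ for large $n$, as required.

**Step 3: Probit upper bound.** Let $R_j$ indicate a test at visit $j$. The regressions of $R_1Y_1$ and $R_1R_2Y_1$ on $X$ are the restrictions to $I$ of the entire functions

$$\mu_k(x)=E\{(\beta x+b)\Phi(x+q)^k\},\qquad k=1,2.$$

Put $a_1(x)=2\Phi(-x)\phi(x)$ and $a_2(x)=-\phi(x)$. Since $(\Phi^2)'*\Phi=\Phi'*\Phi^2$, we have $\sum_k\int_{\mathbb R}a_k(x)\Phi(x+q)^k\,dx=0$ for all $q$. The terms in $b$ cancel, leaving $\sum_k\int_{\mathbb R}a_k\mu_k=c_*\beta$. For independent standard normal $Z_1,Z_2$,

$$\begin{aligned}c_*&=2E\{(Z_1-Z_2)\Phi(Z_2)\Phi(-Z_1-Z_2)\}\\&=E\big[(Z_1-Z_2)\{\Phi(Z_2)-\Phi(Z_1)\}\Phi(-Z_1-Z_2)\big]<0 .\end{aligned}$$

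By (S1), $|\mu_k|\le e^{2d}$ on the disc $|x|\le\sqrt d$ for large $d$. Its Taylor polynomial $p_k$ of degree $d$ thus has error at most $(C|x|/\sqrt d)^d$ for $|x|\le\sqrt d/2$. Let $\hat\mu_k$ be the Legendre series estimator of degree $d$ on $I$, with coefficients estimated by sample means. Then

$$E\|\hat\mu_k-p_k\|_{L^2(I)}\le(C/\sqrt d)^d+C\sqrt{d/n}.$$

The supremum on $I$ of a polynomial of degree $d$ is at most $C(d+1)$ times its $L^2(I)$ norm. Combining this with Bernstein's inequality, for fixed $\epsilon\in(0,1/2)$ and large $d$,

$$E\sup_{|x|\le\epsilon\sqrt d}|\hat\mu_k-\mu_k|\le2(C\epsilon)^d+(C\sqrt d)^{d+1}n^{-1/2},$$

where $C$ does not depend on $\epsilon$. Fix $\epsilon$ with $C\epsilon\le1/2$, and estimate $\beta$ by

$$c_*^{-1}\sum_k\int_{|x|\le\epsilon\sqrt d}a_k\hat\mu_k .$$

The omitted tails contribute at most $Ce^{-\epsilon^2d/4}$. With $d=\lfloor\log n/(2\log\log n)\rfloor$, the stochastic term is $n^{-1/4+o(1)}$. The risk is therefore at most $\exp(-c\log n/\log\log n)$. This completes (a).

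**Step 4: Density of the nuisance directions in (b).** Let $\mathcal H$ be the space of square-integrable functions of $(X,M,K)$ that vanish when $K=0$. We claim that the functions $\mathbb 1(K\ge1)E\{\zeta(\eta,q)\mid X,M,K\}$, with $\zeta$ bounded, are dense in $\mathcal H$.

Let $\xi\in\mathcal H$ be orthogonal to all of them. Then $E(\xi\mid\eta,q)=0$ for Lebesgue-almost every $(\eta,q)$. For almost every $q$ there is an $\eta_0$ with $E(\xi^2\mid\eta_0,q)<\infty$, and

$$E(\xi\mid\eta,q)=E\big[\xi\,(\eta/\eta_0)^M\exp\{-(\eta-\eta_0)e^{\gamma X}\}\mid\eta_0,q\big].$$

By the Cauchy–Schwarz inequality and the exponential moments of the Poisson law, the right side is entire in $\eta$. It therefore vanishes identically.

Suppose that $\xi\ne0$, and let $m\ge1$ be the smallest visit count at which it is nonzero with positive probability. The coefficient of $\eta^m$ gives, for almost every $q$,

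$$\int_Ie^{m\gamma x}\sum_{k=1}^m\xi(x,m,k)\binom mk\Phi(x+q)^k\{1-\Phi(x+q)\}^{m-k}\,dx=0 .$$

Each $\xi(\cdot,m,k)$ is integrable, because $\operatorname{pr}(M=m,K=k\mid X=x)$ is bounded below on $I$. The polynomials $\omega^k(1-\omega)^{m-k}$, $1\le k\le m$, form a basis of the span of $\omega,\dots,\omega^m$. Lemma S3(b), with $r=m$, now forces every $\xi(\cdot,m,k)$ to vanish. This contradiction proves the claim.

**Step 5: Indistinguishable alternatives.** Fix $A>1$. By Step 4, there is a bounded $\zeta$ with

$$E\big[\mathbb 1(K\ge1)\{X-E(\zeta\mid X,M,K)\}^2\big]\le A^{-4}.$$

Set $\beta=A/\sqrt n$, and compare $P_{\beta,-\beta\zeta}$ with $P_{0,0}$. The exposure, visits and orders have the same law under both. Given these, the within-patient contrasts have the same law and are independent of $\bar Y$.

Under $P_{0,0}$, the mean $\bar Y$ is centered normal with precision $K/(K+1)$. Under the alternative it is shifted by $\delta=\beta\{X-\zeta(\eta,q)\}$, where $(\eta,q)$ follows its conditional law given $(X,M,K)$. Let $\delta'$ be a conditionally independent copy of $\delta$. The chi-square divergence for one patient is

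$$E\exp\Big(\frac{K}{K+1}\delta\delta'\Big)-1\le\beta^2A^{-4}+O(\beta^4).$$

The upper limit of the $n$-sample divergence is thus at most $\exp(A^{-2})-1$. Let $A$ tend to infinity slowly enough with $n$ that the remainder is negligible and $\beta(1+\sup|\zeta|)\to0$. The resulting sequence has the three properties in (b). ∎
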